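\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{pr}[df]{Proposition}
\newtheorem{thm}[df]{Theorem}
\newtheorem{cor}[df]{Corollary}
\newtheorem{lem}[df]{Lemma}
\newtheorem{fac}[df]{Fact}
\newtheorem{rma}[df]{Remark}
\newtheorem{prob}[df]{Problem}
\newtheorem*{notation}{Notation}
\newtheorem*{relatedwork}{Related works}

\newcommand{\R}{\mathbb{R}}
\newcommand{\frakS}{\mathfrak{S}}
\newcommand{\mor}[2]{{}^{#2}#1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dC}{\partial_{\mathrm C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\huge RIGIDITY AND PRICE OF CLARKE CONSISTENT SMOOTHING FOR DC COMPOSITE OPTIMIZATIONS}
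\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable smoothing handles a difference-of-convex (DC) function by replacing each convex component with its Moreau envelope. It certifies DC criticality, which depends on the decomposition. We ask whether another smoothing of the components could certify Clarke criticality. We prove that an equivariant and continuous rule that does so in every dimension must be a convolution. For arbitrary rules on $\R^n$, the least product of approximation error and smoothness constant compatible with such a certificate is $(1+o(1))\sqrt{n/(2\pi)}$, against $1/4$ for the Moreau envelope. We also show that every jointly convex Lipschitz smoothing with curvature $O(1/\mu)$ is a Moreau envelope in one more dimension, up to a term linear in the parameter $\mu$. After this lifting, the existing algorithm certifies Clarke criticality without modification.
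\end{abstract}

\section{Introduction}
We study the stationarity certificates that smoothing can provide for the following problem.

\begin{prob}[DC composite problem]\label{problem}
\begin{equation}
\underset{x\in\R^d}{\text{minimize}}\ \ F(x):=h(x)+\underbrace{(f-g)}_{\varphi}\circ\,\frakS(x),
\end{equation}
where
\begin{enumerate}
\item[(a)] $h:\R^d\to\R$ and $\frakS:\R^d\to\R^n$ have Lipschitz continuous derivatives;
\item[(b)] $f,g:\R^n\to\R$ are convex and Lipschitz continuous;
\item[(c)] $\inf F>-\infty$.
\end{enumerate}
\end{prob}

Typical choices of $\varphi$ are the capped and trimmed $\ell_1$ norms and the minimax concave penalty. Yazawa, Kume and Yamada \cite{YKY,YKY2}, who also allow weakly convex components, apply gradient steps to the surrogate
\begin{equation}\label{eq:surrogate}
F^{\langle\mu\rangle}:=h+(\mor{f}{\mu}-\mor{g}{\mu})\circ\frakS
\end{equation}
while $\mu\searrow0$. Here $\mor{f}{\mu}$ and $\mor{g}{\mu}$ are Moreau envelopes. The components are smoothed \emph{separately}, which is why the method needs no inner loop. Its limit points along a subsequence with vanishing gradients are DC critical.

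This certificate can be weak. Take $d=n=1$, $\frakS=\mathrm{Id}$, $h(x)=x^2$, $f(z)=|z|+z$ and $g(z)=|z|$. Then $F(x)=x^2+x$ has $F'(0)=1$, yet every $F^{\langle\mu\rangle}$ has derivative zero at the origin. The Clarke subdifferential of $\varphi$ would exclude this point, since it does not depend on the decomposition. This leads to our question.

\begin{quote}
Which ways of smoothing $f$ and $g$ separately certify Clarke criticality for every pair $(f,g)$? Can one of them keep the dimension-free constants of the Moreau envelope?
\end{quote}

We give three results.
\begin{enumerate}
\item[(i)] Under natural symmetry and continuity conditions, only averaging has this property (Theorem~\ref{thm:rigid}). Linearity of the rule is a conclusion and is not assumed.
\item[(ii)] Without any such conditions, the certificate costs a factor of order $\sqrt n$. We determine the leading constant (Theorem~\ref{thm:price} and Table~\ref{tab}).
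\item[(iii)] We characterize the families obtained by composing Moreau envelopes with a linear map (Theorem~\ref{thm:lift}). They include averages with smooth kernels. Hence \eqref{eq:surrogate} can be made to certify Clarke criticality by adding one coordinate to $\frakS$, and this coordinate is necessary in general.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Error constant $\alpha$ times smoothness constant $\beta$ on $\R^n$, $n\ge3$. Here $p_m\sim\sqrt{m/(2\pi)}$ is defined in \eqref{eq:pm}.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
smoothing of each component & $\alpha\beta$ & Clarke consistent\\ \hline
Moreau envelope & $1/4$ & no\\
average over a ball & $p_{n+2}$ & yes\\
any consistent rule & $\ge p_{n-1}$ & yes\\ \hline
\end{tabular}
\end{table}

\begin{relatedwork}
Critical points of a difference of Moreau envelopes correspond to DC critical points \cite{HU,THP,SS}. The example above is an instance of this fact, which has been extended to high-order envelopes \cite{KZA}. Gradient consistency is known for infimal convolutions when $g\equiv0$ \cite{BH}, and for averages of Lipschitz functions \cite{ENW,Chen}. For definable Lipschitz smoothing families, the limiting gradients form a conservative field that may exceed the Clarke subdifferential \cite{Sch}. These works analyze given smoothings. We are not aware of an earlier classification of the consistent ones.

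The factor $\sqrt n$ is known for specific averaging kernels \cite{DBW}. Up to logarithms, it is also necessary for query-efficient smoothing of general Lipschitz functions \cite{KS}. Our bound has convex inputs, places no restriction on computation, and has a sharp leading constant. Optimal smoothings of one sublinear function at a time are described in \cite{SG}.

Our proofs use invariant means, as Lindenstrauss did for Lipschitz projections \cite{Lin}. A related $\sqrt n$ bound holds for Lipschitz selections of convex bodies \cite{PY}. The proof of Theorem~\ref{thm:lift} is in the spirit of smooth convex interpolation \cite{THG}.
\end{relatedwork}

\begin{notation}
$\cC_n$ is the set of Lipschitz convex functions on $\R^n$, and $\Lip\psi$ is the Euclidean Lipschitz constant of $\psi$. For Lipschitz $\psi$, $K(\psi)$ is the closed convex hull of all its gradients. We write $\osc\psi:=\sup\psi-\inf\psi$, and $\sigma_C$ for the support function of $C$. For a probability measure $\nu$, we set $f_\nu(x):=\int(f(x+u)-f(u))\,d\nu(u)$. A function on $\R^{n-1}$ is also regarded as a function on $\R^n$ that ignores its last variable.
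\end{notation}

\section{Preliminary}
\begin{df}[Clarke subdifferential {\cite[Thm.~2.5.1]{Clarke}}]
For a Lipschitz function $\varphi$, the set $\dC\varphi(z)$ is the convex hull of all limits of gradients $\nabla\varphi(z_k)$ with $z_k\to z$. It is unchanged if the $z_k$ must avoid a given null set. Its support function is denoted by $\varphi^\circ(z;\cdot)$.
\end{df}

\begin{df}[Clarke critical point]
We call $\bar x$ \emph{Clarke critical} for Problem~\ref{problem} if
\begin{equation}\label{eq:critical}
0\in\nabla h(\bar x)+\mathrm D\frakS(\bar x)^T\,\dC\varphi(\frakS(\bar x)).
\end{equation}
\end{df}

Condition \eqref{eq:critical} is equivalent to $0\in\dC F(\bar x)$ when $\mathrm D\frakS(\bar x)$ is onto. DC criticality is the weaker condition obtained by replacing $\dC\varphi$ with $\partial f-\partial g$.

\begin{fac}[Moreau envelope; see, e.g., \cite{BT}]\label{fac:moreau}
For $f\in\cC_n$ and $\mu>0$, the envelope $\mor{f}{\mu}(z):=\min_y\{f(y)+\|y-z\|^2/(2\mu)\}$ satisfies
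\[
\mor{f}{\mu}(z)=\max_v\{\ip vz-f^*(v)-\tfrac\mu2\|v\|^2\}.
\]
The unique maximizer is $v=\nabla\mor{f}{\mu}(z)$. It satisfies $\prox_{\mu f}(z)=z-\mu v$ and $v\in\partial f(z-\mu v)$. Moreover, $\nabla\mor{f}{\mu}$ is $\mu^{-1}$-Lipschitz and $0\le f-\mor{f}{\mu}\le\mu(\Lip f)^2/2$.
\end{fac}

\begin{fac}[Variable smoothing {\cite[Rem.~III.4, Thm.~III.6]{YKY}}]\label{fac:alg}
In Problem~\ref{problem}, let $\frakS$ be Lipschitz. Let $\mu_k\searrow0$ with $\sum_k\mu_k=\infty$ and $\sup_k\mu_k/\mu_{k+1}<\infty$. Set $F_k:=F^{\langle\mu_k\rangle}$ and $x_{k+1}:=x_k-\gamma_k\nabla F_k(x_k)$, with $\gamma_k$ found by Armijo backtracking from a fixed initial value. Then $\liminf_k\|\nabla F_k(x_k)\|=0$.
\end{fac}

\begin{fac}[Cosine transform {\cite[Sec.~3.5]{Schneider}}]\label{fac:cos}
Every even $C^\infty$ function on the unit sphere $\mathbb S^m\subset\R^{m+1}$ has the form $y\mapsto\int_{\mathbb S^m}|\ip wy|\rho(w)\,dw$ with $\rho$ continuous.
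\end{fac}

\section{Componentwise Smoothing for\\ DC Composite Problem}
\subsection{Consistent Smoothing Rules}
We allow any way of assigning a smooth approximation to a convex function.

\begin{df}[Smoothing rule]
Let $\alpha,\beta>0$. An \emph{$(\alpha,\beta)$-rule} on $\R^n$ is a family of maps $T_\mu:\cC_n\to C^1(\R^n)$, $\mu>0$, such that
\[
\sup|T_\mu f-f|\le\alpha\mu,\qquad \Lip(\nabla T_\mu f)\le\beta/\mu
\]
whenever $\Lip f\le1$. It is \emph{consistent} on a pair $(f,g)$ if
\begin{equation}\label{eq:consistent}
\dist\big(\nabla(T_{\mu_k}f-T_{\mu_k}g)(z_k),\,\dC(f-g)(\bar z)\big)\to0
\end{equation}
for all $z_k\to\bar z$ and $\mu_k\to0$.
\end{df}

Property \eqref{eq:consistent} is the usual gradient consistency \cite{Chen}. It turns vanishing surrogate gradients into the certificate \eqref{eq:critical}.

\begin{df}[Regular rule]
A rule is \emph{regular} if the following hold.
\begin{enumerate}
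\item[(R1)] $T_1$ commutes with translations of the argument and with addition of constants.
\item[(R2)] $T_\mu f(z)=\mu\,T_1[\mu^{-1}f(\mu\,\cdot)](z/\mu)$.
\item[(R3)] If $f_j\to f$ pointwise and $\sup_j\Lip f_j<\infty$, then $\nabla T_1f_j(0)\to\nabla T_1f(0)$.
\end{enumerate}
\end{df}

For example, $T_\mu f:=\mor{f}{\mu}+\mu/4$ is a regular $(1/4,1)$-rule in every dimension. Averages give consistent rules.

\begin{fac}[Averages are consistent; cf.\ \cite{ENW}]\label{fac:avg}
Let $\nu$ be a probability measure with finite first moment. If $T_\mu f-\int f(\cdot+\mu u)\,d\nu(u)$ is constant for each $f$ and $\mu$, then the rule is consistent on every pair.
\end{fac}

Indeed, by Fatou's lemma the derivative of $T_{\mu_k}f-T_{\mu_k}g$ at $z_k$ in direction $e$ is at most $\int\varphi^\circ(z_k+\mu_ku;e)\,d\nu(u)$. By upper semicontinuity of $\varphi^\circ$, the upper limit of this integral is at most $\varphi^\circ(\bar z;e)$.

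\subsection{Rigidity and Price of Consistency}
The next proposition extracts an averaging measure from any consistent rule.

\begin{pr}\label{pr:key}
Let $n\ge3$, and let an $(\alpha,\beta)$-rule on $\R^n$ be consistent on all semialgebraic pairs. Then there is a probability measure $\nu$ on $\R^{n-1}$ with the following properties.
\begin{enumerate}
\item[(a)] For every $f\in\cC_{n-1}$ with $\Lip f\le1$, the function $f_\nu$ has a $\beta$-Lipschitz gradient and $\osc(f_\nu-f)\le2\alpha$.
\item[(b)] If the rule is regular, then $T_1f-f_\nu$ is constant for every $f\in\cC_{n-1}$.
\end{enumerate}
\end{pr}

The proof, in Appendices~\ref{app:linear} and~\ref{app:main}, has two main steps. The spare variable lets us place shrinking copies of a function along a line, which turns the asymptotic condition \eqref{eq:consistent} into an exact one. Under the exact condition, adding a function of $\ip\xi x$ can move the smoothed gradient only along $\xi$. Two such additions in independent directions cannot interact, and this forces linearity.

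\begin{thm}[Rigidity]\label{thm:rigid}
Let $n\ge3$, and let a regular rule on $\R^n$ be consistent on all semialgebraic pairs. Then there is a probability measure $\nu$ on $\R^{n-1}$ with finite first moment such that
\[
T_\mu f-\int f(\cdot+\mu u)\,d\nu(u)
\]
is constant for every $f\in\cC_{n-1}$ and $\mu>0$.
\end{thm}

\begin{rma}[Rules defined in every dimension]
Suppose that a regular rule is given in every dimension and, like the Moreau envelope, is unaffected by adding a dummy variable. By Theorem~\ref{thm:rigid} and Fact~\ref{fac:avg}, it is consistent in every dimension \emph{if and only if} it is an average in every dimension, up to additive constants.
\end{rma}

For $m\ge2$, let $p_m$ be the density at zero of one coordinate of a uniform random unit vector in $\R^m$:
\begin{equation}\label{eq:pm}
p_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}=\big(1+O(m^{-1})\big)\sqrt{\frac m{2\pi}}.
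\end{equation}

\begin{thm}[Price of consistency]\label{thm:price}
Let $n\ge3$. Every $(\alpha,\beta)$-rule on $\R^n$, regular or not, that is consistent on all semialgebraic pairs satisfies
\[
\alpha\beta\ge p_{n-1}.
\]
Conversely, averaging over the ball of radius $\mu$ and subtracting $\mu/2$ is a $(1/2,\,2p_{n+2})$-rule that is consistent on all pairs. Thus the infimum of $\alpha\beta$ over consistent rules is $(1+O(n^{-1}))\sqrt{n/(2\pi)}$.
\end{thm}

\begin{rma}[Interpretation of Theorem~\ref{thm:price}]
At accuracy $\delta=\alpha\mu$, a smoothed component has smoothness constant $\alpha\beta/\delta$. The standard iteration bound for gradient descent is proportional to this constant. The theorem shows that its dependence on $n$ cannot be removed by any choice of componentwise rule, however expensive, once Clarke consistency is required. The statement concerns surrogates and is not an oracle lower bound for all algorithms.
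\end{rma}

\section{Application to variable smoothing}
\subsection{Surrogates Generated by Moreau Envelopes}
The preceding results seem to rule out the Moreau envelope. However, the envelopes in \eqref{eq:surrogate} are composed with a mapping whose target space we may choose. Linear mappings already give a large class of surrogates.

\begin{thm}[Lifting]\label{thm:lift}
For $\Phi:\R^n\times(0,\infty)\to\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are $N$, a linear map $A:\R^n\to\R^N$, a function $\hat f\in\cC_N$ and $\Lambda\in\R$ such that
\[
\Phi(z,\mu)=\mor{\hat f}{\mu}(Az)+\Lambda\mu\quad\text{for all }z,\mu.
\]
\item[(b)] $\Phi$ is jointly convex and differentiable, and there are $L,B>0$ such that $\|\nabla\Phi\|\le L$ and $\nabla\Phi$ is $(B/\mu_0)$-Lipschitz on $\R^n\times[\mu_0,\infty)$ for every $\mu_0>0$.
\end{enumerate}
Under (b), for any $M\ge\max\{2B,4L\}$ one can take $N=n+1$, $Az=(\sqrt{2M}z,0)$ and $\Lambda=2M$. Then $\prox_{\mu\hat f}(Az)=Az-\mu v(z,\mu)$, where
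\begin{equation}\label{eq:v}
v:=\left(\frac{\nabla_z\Phi}{\sqrt{2M}},\ \sqrt{4M-2\partial_\mu\Phi-\frac{\|\nabla_z\Phi\|^2}{2M}}\right).
\end{equation}
\end{thm}

\begin{rma}[Examples]\label{rma:ex}
Condition (b) holds for $\sqrt{\|z\|^2+\mu^2}$. It holds for $\mu\log\sum_ie^{z_i/\mu}$, whose Hessian is $\mu^{-1}$ times the covariance of $(e_i,-\log q_i)$ under the softmax weights $q$. It also holds for $\int f(z+\mu u)k(u)\,du$ when $f\in\cC_n$ and $k$ is a compactly supported $C^1$ probability density. In the last case, with $u=(y-z)/\mu$,
\[
\nabla\Phi(z,\mu)=\int\big(\nabla f(y),\ip{\nabla f(y)}u\big)\,\mu^{-n}k(u)\,dy,
\]
and differentiating the kernel gives the bound $B/\mu$.
\end{rma}

\subsection{Recovering Clarke Criticality}
\begin{cor}\label{cor}
Consider Problem~\ref{problem}, and let $k$ be as in Remark~\ref{rma:ex}. There are $\hat f,\hat g\in\cC_{n+1}$ and a linear map $A:\R^n\to\R^{n+1}$ such that $\varphi=(\hat f-\hat g)\circ A$ and
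\[
(\mor{\hat f}{\mu}-\mor{\hat g}{\mu})(Az)=\int\varphi(z+\mu u)k(u)\,du
\]
for all $z$ and $\mu$. Suppose that $\frakS$ is Lipschitz, and apply the algorithm of Fact~\ref{fac:alg} to $(h,\hat f,\hat g,A\circ\frakS)$. Then $\nabla F_k(x_k)\to0$ along a subsequence, and every cluster point of such a subsequence of iterates is Clarke critical for Problem~\ref{problem}.
\end{cor}

The algorithm evaluates proximity operators only on the range of $A$, where \eqref{eq:v} applies. Each evaluation requires the gradient of an averaged component, so the lifting does not make averaging cheaper. It shows that the weak certificate comes from the representation of $F$ and can be removed within the same framework.

Changing the decomposition without adding a coordinate is not enough.

\begin{pr}\label{pr:example}
In polar coordinates $(r,\theta)$ on $\R^2$, let
\[
\varphi(z):=2z_1+\tfrac r{12}\sin12\theta .
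\]
Then $\varphi\in\cC_2-\cC_2$ and $0\notin\dC\varphi(0)$. However, whenever $\varphi=(f-g)\circ A$ with $f,g\in\cC_2$ and $A$ linear and invertible, $(\mor{f}{\mu}-\mor{g}{\mu})\circ A$ has critical points that tend to $0$ as $\mu\to0$.
\end{pr}

\section{Conclusion}
Smoothing the two components of a DC function separately forces a choice between dimension-free constants and Clarke consistency. Consistent regular rules are averages on functions with one spare variable, and every consistent rule pays at least $(1+o(1))\sqrt{n/(2\pi)}$. Smooth averages are themselves Moreau envelopes in one more dimension, so the existing variable smoothing algorithm can realize either choice. We have not determined the exact optimum between $p_{n-1}$ and $p_{n+2}$.

\appendices
\section{A Linearity Lemma}\label{app:linear}
Fix $m\ge2$. Let $\cP$ be the set of maxima of finitely many affine functions on $\R^m$. Let $\overline\cP$ be its closure in $\cC_m$ for the seminorm $\Lip$. Let $\cB$ be the set of \emph{convex} functions
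\begin{equation}\label{eq:B}
f(x)=c\sqrt{R^2+\|x-a\|^2}+\psi(x)+b
\end{equation}
with $c,R>0$, $a\in\R^m$, $b\in\R$ and $\psi\in C_c^\infty(\R^m)$. The set $\cB$ is invariant under translations, positive multiples, and the dilations $f\mapsto sf(\cdot/s)$, $s>0$. Put $H:=\{(x,t)\in\mathbb S^m:t\ge0\}$.

\begin{lem}\label{lem:approx}
\begin{enumerate}
\item[(a)] Let compact convex sets $C_j\subset\R^{m+1}$ converge to $C$ in Hausdorff distance. If $\nabla_x\sigma_C(x,t)$ exists and is continuous on $H$, then $\Lip(\sigma_{C_j}(\cdot,1)-\sigma_C(\cdot,1))\to0$.
\item[(b)] $\cB\subset\overline\cP$ and $C_c^\infty\subset\cB-\cB$.
\item[(c)] If $f\in\cC_m$ and $L>\Lip f$, then $f$ is a pointwise limit of $L$-Lipschitz members of $\cB$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Otherwise, by homogeneity and along a subsequence, there are $(x_j,t_j)\to(x,t)$ in $H$ and $v_j\in\partial_x\sigma_{C_j}(x_j,t_j)$ that stay away from $\nabla_x\sigma_C(x_j,t_j)$. The $v_j$ are bounded. Passing to the limit in the subgradient inequality shows that each of their cluster points equals $\nabla_x\sigma_C(x,t)$, a contradiction.

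(b) For $f\in\cB$, the vectors $(\nabla f(x),f(x)-\ip{\nabla f(x)}x)$ form a bounded set. Let $C$ be its closed convex hull. Then $\sigma_C(x,t)=tf(x/t)$ for $t>0$. Near the boundary of $H$, this equals $c\sqrt{R^2t^2+\|x-ta\|^2}+bt$. Apply (a) to polytopes converging to $C$. For the second claim, $c\sqrt{1+\|x\|^2}+\psi(x)$ is convex when $c$ is large.

(c) Let $\eta$ be a smooth even probability density supported in $[-1,1]$, and put $W(s,t):=\int\max\{s+u,t\}\eta(u)\,du$. This function is smooth, convex and nondecreasing in each variable. Its partial derivatives sum to one, and it equals $\max\{s,t\}$ when $|s-t|\ge1$. If $f_j\to f$ are mollifications of $f$, the functions $W(f_j(x),L\sqrt{1+\|x\|^2}-j)$ have the required properties.
\end{proof}

\begin{lem}\label{lem:linear}
Let $G:\overline\cP\to\R^m$ satisfy $G(0)=0$ and
\begin{equation}\label{eq:range}
G(f)-G(g)\in K(f-g)\qquad(f,g\in\overline\cP).
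\end{equation}
Then there is a positive measure $\nu$ on $\R^m$ of mass at most one such that
\[
G(f)-G(g)=\int\nabla(f-g)\,d\nu
\]
whenever $f,g\in\cB$ and $f-g\in C_c^\infty$. If $\nu(\R^m)=1$, then $G(f)=\int\nabla f\,d\nu$ for all $f\in\cB$.
\end{lem}

\begin{proof}
By \eqref{eq:range}, $\|G(f)-G(g)\|\le\Lip(f-g)$. In particular, $G$ ignores additive constants.

\emph{Step 1: ridge functions do not interact.}
Let $r_i:=|\ip{\xi_i}\cdot+b_i|$, with the $\xi_i$ pairwise linearly independent. For $g\in\overline\cP$, consider
\[
G(g+r_1+r_2)-G(g+r_1)-G(g+r_2)+G(g).
\]
Group the terms into two increments by $r_1$. Then \eqref{eq:range} shows that this vector lies in $\R\xi_1$. By symmetry it lies in $\R\xi_2$, so it is zero. Thus the increment due to $r_i$ is unchanged when another $r_j$ is added to the base function. By induction,
\begin{equation}\label{eq:ridge}
G\Big(g+\sum_ir_i\Big)-G(g)=\sum_i\big(G(g+r_i)-G(g)\big).
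\end{equation}

\emph{Step 2: additivity.}
Let $\mathcal Z$ be the cone of functions
\[
Z(x)=\int_{\mathbb S^m}|\ip w{(x,1)}|\,\rho(w)\,dw
\]
with $\rho\ge0$ continuous. The same integral with $(x,t)$ in place of $(x,1)$ is a support function that is $C^1$ away from the origin.

For $\rho\ne0$, draw independent points $w_1,w_2,\dots$ with density proportional to $\rho$. Almost surely, the support functions $\|\rho\|_1N^{-1}\sum_{i\le N}|\ip{w_i}\cdot|$ converge to this integral uniformly on the sphere, by the law of large numbers and equicontinuity. By Lemma~\ref{lem:approx}(a), $Z$ is a limit of ridge sums in the seminorm $\Lip$. In particular, $\mathcal Z\subset\overline\cP$.

Given $Z,Z'\in\mathcal Z$, use independent samples for the two functions. Since $m\ge2$, all ridge directions are almost surely pairwise independent. Passing to the limit in \eqref{eq:ridge} gives
\begin{equation}\label{eq:add}
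G(g+Z+Z')-G(g+Z')=G(g+Z)-G(g)
\end{equation}
for all $g\in\overline\cP$.

With $g=0$, we see that $G$ is additive on $\mathcal Z$, and hence positively homogeneous by continuity. Therefore $\ell(Z-Z'+b):=G(Z)-G(Z')$ is a well-defined linear map on $\mathcal V:=\mathcal Z-\mathcal Z+\R$. It satisfies $\ell(\psi)\in K(\psi)$.

\emph{Step 3: $G=\ell$ on $\cB$.}
For $f$ as in \eqref{eq:B}, the function $f-b$ is the restriction to $t=1$ of
\[
c\sqrt{R^2t^2+\|x-ta\|^2}+|t|\psi(x/t),
\]
where the last term is zero for $t=0$. This function is even, positively homogeneous and smooth away from the origin. Fact~\ref{fac:cos}, with $\rho$ split into positive and negative parts, gives $f+Z_1=Z_2+b$ for some $Z_1,Z_2\in\mathcal Z$. Thus $\cB\subset\mathcal V$. Applying \eqref{eq:add} with $g=f$ and then with $g=0$, we obtain
\begin{align*}
G(f+Z_1)-G(f)&=G(f+2Z_1)-G(f+Z_1)\\
&=G(Z_2+Z_1)-G(Z_2)=G(Z_1).
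\end{align*}
Hence $G(f)=G(Z_2)-G(Z_1)=\ell(f)$.

\emph{Step 4: the measure.}
Identify $\R^m$ with the open hemisphere by $x\mapsto(x,1)/\|(x,1)\|$. The gradient of each $\psi\in\mathcal V$ extends continuously to $H$. For a unit vector $e$, we have $\ip e{\ell(\psi)}\le\max_H\partial_e\psi$. So $\partial_e\psi\mapsto\ip e{\ell(\psi)}$ is a well-defined linear functional dominated by the maximum. The Hahn--Banach and Riesz theorems give a probability measure $\bar\nu_e$ on $H$ with
\[
\ip e{\ell(\psi)}=\int_H\partial_e\psi\,d\bar\nu_e\qquad(\psi\in\mathcal V).
\]

Let $\nu_e$ be the restriction of $\bar\nu_e$ to $\R^m$. Testing on $C_c^\infty\subset\mathcal V$ shows that the distribution $\partial_e\nu_e$ depends linearly on $e$. Taking Fourier transforms,
\[
\ip e\xi\,\hat\nu_e(\xi)=\ip e{V(\xi)}
\]
for a continuous vector field $V$ independent of $e$. Choosing $e\perp\xi$ shows that $V(\xi)$ is a scalar multiple of $\xi$ for $\xi\neq0$. Hence $\hat\nu_e=\hat\nu_{e'}$ outside two hyperplanes, and everywhere by continuity.

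All the $\nu_e$ therefore equal one measure $\nu$, which proves the first assertion. If $\nu$ has mass one, then $\bar\nu_e=\nu$ for every $e$, which proves the second.
\end{proof}

\section{Proofs for Section III}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{pr:key}]
Put $m:=n-1$, and write points of $\R^n$ as $(x,t)$.

\emph{Step 1: shrinking copies.}
For each $f\in\cP$, fix a representation $f=\max_i(\ip{v_i}\cdot+b_i)$ with $\max_i\|v_i\|=\Lip f$, and put $M_f:=\max_i|b_i|$. For $f=0$, use a single piece. Let $\omega_f(t)$ equal $t^2$ for $|t|\le\delta_f$ and $2\delta_f|t|-\delta_f^2$ otherwise. Define
\[
\tilde f(x,t):=\max_i\{\ip{v_i}x+(b_i+M_f)\,\omega_f(t)\}.
\]
This function is convex, Lipschitz and semialgebraic. Choose $\delta_f>0$ so small that $\Lip\tilde f\le1$ whenever $\Lip f<1$. For $0<|t|\le\delta_f$,
\begin{equation}\label{eq:plant}
\tilde f(x,t)=t^2\big(f(x/t^2)+M_f\big).
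\end{equation}
Almost everywhere near the origin, the gradient of $\tilde f-\tilde g$ is thus $(\nabla(f-g)(x/t^2),O(|t|))$. Consequently,
\begin{equation}\label{eq:clarke}
\dC(\tilde f-\tilde g)(0)\subset K(f-g)\times\{0\}.
\end{equation}

\emph{Step 2: a limit rule.}
Set $\mu_j:=j^{-2}$ and
\[
P_jf(x):=\mu_j^{-1}(T_{\mu_j}\tilde f)(\mu_jx,1/j)-M_f .
\]
By \eqref{eq:consistent} and \eqref{eq:clarke}, for every $x$ and all $f,g\in\cP$,
\begin{equation}\label{eq:P1}
\dist\big(\nabla P_jf(x)-\nabla P_jg(x),K(f-g)\big)\to0 .
\end{equation}
If $\Lip f<1$ and $j\ge1/\delta_f$, then \eqref{eq:plant} gives
\begin{equation}\label{eq:P2}
\sup|P_jf-f|\le\alpha,\qquad\Lip(\nabla P_jf)\le\beta .
\end{equation}
For $f=0$, these bounds imply $\|\nabla P_j0\|\le2\sqrt{\alpha\beta}$. By \eqref{eq:P1}, $\limsup_j\|\nabla P_jf(x)\|\le\Lip f+2\sqrt{\alpha\beta}$ for all $f\in\cP$ and all $x$.

Fix a Banach limit in $j$ and a translation-invariant mean on the bounded functions of $a\in\R^m$. Such a mean exists because the group is commutative. Let $\mathsf E$ denote the Banach limit followed by the mean. It is linear, and it preserves any inequality that holds in the limit $j\to\infty$ for each $a$. With $f_a:=f(\cdot-a)$, define
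\begin{align*}
G(f)&:=\mathsf E\big[\nabla P_jf_a(a)\big]&&(f\in\cP),\\
Sf(x)&:=\mathsf E\big[P_jf_a(a+x)\big]&&(f\in\cP,\ \Lip f<1).
\end{align*}
Since $K(f_a-g_a)=K(f-g)$ is closed and convex, \eqref{eq:P1} yields \eqref{eq:range} on $\cP$.

Translation invariance gives $\mathsf E[\nabla P_jf_a(a+x)]=G(f(\cdot+x))$. The bounds \eqref{eq:P2}, and the two-sided quadratic Taylor estimate that they imply, pass through $\mathsf E$. Hence
\begin{equation}\label{eq:S}
\begin{gathered}
\sup|Sf-f|\le\alpha,\qquad\Lip(\nabla Sf)\le\beta,\\
\nabla Sf(x)=G(f(\cdot+x)).
\end{gathered}
\end{equation}
The function $S0$ is bounded and has the constant gradient $G(0)$. Therefore $G(0)=0$.

By continuity in the seminorm $\Lip$, the map $G$ extends to $\overline\cP$ and still satisfies \eqref{eq:range}. Let $f\in\overline\cP$ with $\Lip f<1$, and take $f_N\in\cP$ with $f_N(0)=f(0)$ and $\Lip(f_N-f)\to0$. The gradients $\nabla Sf_N$ converge uniformly, and the values $Sf_N(0)$ are bounded. A subsequential limit defines a function $Sf$ that satisfies \eqref{eq:S}. Let $\nu$ be the measure from Lemma~\ref{lem:linear}.

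\emph{Step 3: $\nu$ has mass one.}
Take $\psi=f-g\in C_c^\infty$ with $\psi(0)\ne0$ and $f,g\in\cB$. After multiplying by a small constant, we have $\Lip f,\Lip g<1$. Apply \eqref{eq:S} and Lemma~\ref{lem:linear} to $sf(\cdot/s)$ and $sg(\cdot/s)$. With $\psi_s:=s\psi(\cdot/s)$, we find that
\[
x\mapsto\int\psi_s(x+u)\,d\nu(u)-\psi_s(x)
\]
has oscillation at most $4\alpha$. This function vanishes at infinity. Evaluating it at zero gives
\[
\Big|\int\psi(u/s)\,d\nu(u)-\psi(0)\Big|\le\frac{4\alpha}s .
\]
Letting $s\to\infty$ proves $\nu(\R^m)=1$.

\emph{Step 4: proof of (a).}
Lemma~\ref{lem:linear} now gives $G(f(\cdot+x))=\nabla f_\nu(x)$ for $f\in\cB$. By \eqref{eq:S}, assertion (a) holds for all $f\in\cB$ with $\Lip f<1$. By Lemma~\ref{lem:approx}(c) and scaling, every $1$-Lipschitz convex function is a pointwise limit of such functions. Their averages converge pointwise by dominated convergence. The oscillation bound is preserved in the limit, as is the convexity of both $f_\nu$ and $\frac\beta2\|\cdot\|^2-f_\nu$. This proves (a).

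\emph{Step 5: proof of (b).}
Let the rule be regular and $f\in\cP$. By (R1) and (R2), $\nabla P_jf_a(a)=\nabla_xT_1f^{(j)}(0)$, where
\[
f^{(j)}(x,t):=\mu_j^{-1}\widetilde{f_a}\big(\mu_j(a+x),\,1/j+\mu_jt\big)-M_{f_a}.
\]
These functions have bounded Lipschitz constants. By \eqref{eq:plant}, they converge pointwise to $f(x)$. Thus (R3) gives $G(f)=\nabla_xT_1f(0)$. By (R3) again, this identity extends to $\overline\cP$.

For $f\in\cB$, it follows that $\nabla_xT_1f=\nabla f_\nu$. Also, $T_1f$ does not depend on $t$, by (R1). Hence $T_1f-T_1f(0)=f_\nu$. For general $f\in\cC_m$, use the approximations from Lemma~\ref{lem:approx}(c). Their smoothed gradients converge pointwise by (R1) and (R3), and they are uniformly bounded. Integration along segments preserves the identity in the limit.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rigid} and~\ref{thm:price}]
Let $\nu$ be given by Proposition~\ref{pr:key}, and put $m:=n-1$. First apply part (a) to $f=\|\cdot\|$. Compare the value of $f_\nu-f$ at $0$ with its mean value at $\pm se$, where $\|e\|=1$. This gives
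\[
\int\Big(s+\|u\|-\tfrac12\|u+se\|-\tfrac12\|u-se\|\Big)d\nu(u)\le2\alpha .
\]
The integrand is nonnegative and tends to $\|u\|$ as $s\to\infty$. By Fatou's lemma,
\begin{equation}\label{eq:moment}
\int\|u\|\,d\nu(u)\le2\alpha .
\end{equation}
Theorem~\ref{thm:rigid} follows from \eqref{eq:moment}, Proposition~\ref{pr:key}(b) and (R2).

Next apply part (a) to $f=|\ip e\cdot|$. For $s>0$, the second difference of $f_\nu$ satisfies
\begin{align*}
\beta s^2&\ge f_\nu(se)+f_\nu(-se)-2f_\nu(0)\\
&=2\int\big(s-|\ip eu|\big)_+\,d\nu(u).
\end{align*}
Average over $e$ in the unit sphere of $\R^m$. As $s\searrow0$, the mean of $s^{-2}(s-|\ip eu|)_+$ tends to $p_m/\|u\|$, read as $+\infty$ when $u=0$. Fatou's lemma, Jensen's inequality and \eqref{eq:moment} yield
\[
\beta\ge2p_m\int\frac{d\nu(u)}{\|u\|}\ge\frac{2p_m}{2\alpha}.
\]
This is the lower bound in Theorem~\ref{thm:price}.

For the upper bound, let $\Lip f\le1$. The average of $f$ over a ball of radius $\mu$ lies between $f$ and $f+\mu$, so subtracting $\mu/2$ gives $\alpha=1/2$. Let $V_n$ be the volume of the unit ball of $\R^n$. Two balls of radius $\mu$ whose centers are at distance $s$ have symmetric difference of volume at most $2V_{n-1}\mu^{n-1}s$. The gradient of the average is therefore $2V_{n-1}/(V_n\mu)$-Lipschitz, and $V_{n-1}/V_n=p_{n+2}$. Consistency follows from Fact~\ref{fac:avg}.
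\end{proof}

\section{Proofs for Section IV}\label{app:lift}
\begin{proof}[Proof of Theorem~\ref{thm:lift}]
(a)$\Rightarrow$(b). By Fact~\ref{fac:moreau}, $(y,\mu)\mapsto\mor{\hat f}{\mu}(y)$ is convex. Its gradient is $(v,-\|v\|^2/2)$, where $v=\nabla\mor{\hat f}{\mu}(y)$ and $\|v\|\le\Lip\hat f$. Let $v'$ correspond to $(y',\mu')$. Monotonicity of $\partial\hat f$ gives $\ip{v-v'}{y-\mu v-y'+\mu'v'}\ge0$, whence
\[
\mu\|v-v'\|\le\|y-y'\|+|\mu-\mu'|\Lip\hat f .
\]
Composing with $A$ and adding $\Lambda\mu$ proves (b).

(b)$\Rightarrow$(a). For $q=(z,\mu)$ and $q'=(z',\mu')$, put $\Delta:=\nabla\Phi(q')-\nabla\Phi(q)$ and
\[
D(q',q):=\Phi(q')-\Phi(q)-\ip{\nabla\Phi(q)}{q'-q}\ge0 .
\]
Since $\|\Delta\|\le2L\le M/2$, the segment from $q'$ to $q'':=q'-(\mu'/M)\Delta$ lies in $\R^n\times[\mu'/2,\infty)$. On that set, $\nabla\Phi$ is $(M/\mu')$-Lipschitz. The descent lemma for $D(\cdot,q)$ gives
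\begin{equation}\label{eq:coco}
0\le D(q'',q)\le D(q',q)-\frac{\mu'}{2M}\|\Delta\|^2 .
\end{equation}

The radicand in \eqref{eq:v} is at least $4M-M/2-M/32\ge3M$. Write $\Delta=(\Delta_z,\Delta_\mu)$. The last coordinates of $v(q)$ and $v(q')$ then differ by at most $(|\Delta_\mu|+\|\Delta_z\|/8)/\sqrt{3M}$. Hence
\[
\|v(q)-v(q')\|^2\le\Big(\frac1{2M}+\frac{65}{192M}\Big)\|\Delta\|^2\le\frac{\|\Delta\|^2}M .
\]
Together with \eqref{eq:coco}, this gives
\begin{equation}\label{eq:interp}
\tfrac{\mu'}2\|v(q)-v(q')\|^2\le D(q',q).
\end{equation}

With $A$ and $\Lambda$ as in the statement, we have $A^Tv(q)=\nabla_z\Phi(q)$ and $\|v(q)\|^2/2=\Lambda-\partial_\mu\Phi(q)$. Define $\hat f:=\sup_q\ell_q$, where
\[
\ell_q(y):=\Phi(q)-\Lambda\mu+\ip{v(q)}{y-Az}+\tfrac\mu2\|v(q)\|^2 .
\]
Expanding the square shows that, for every $w\in\R^{n+1}$,
\begin{multline*}
\ell_q(Az'-\mu'w)+\tfrac{\mu'}2\|w\|^2\\
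=\Phi(q')-\Lambda\mu'-D(q',q)+\tfrac{\mu'}2\|w-v(q)\|^2 .
\end{multline*}

Take $w=v(q')$. By \eqref{eq:interp}, the right side is at most $\Phi(q')-\Lambda\mu'$ for every $q$. Thus $\hat f$ is finite at one point. Since the slopes $v(q)$ are bounded, $\hat f\in\cC_{n+1}$.

Now take $q=q'$ and let $w$ be arbitrary. We obtain
\[
\hat f(Az'-\mu'w)+\tfrac{\mu'}2\|w\|^2\ge\Phi(q')-\Lambda\mu',
\]
and the previous paragraph gives equality at $w=v(q')$. This proves both the envelope identity and the formula for the proximity operator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:lift} with the same $M$ to the averages of $f$ and $g$. The maps $A$ coincide and the terms $\Lambda\mu$ cancel. Letting $\mu\searrow0$ gives $\varphi=(\hat f-\hat g)\circ A$. Fact~\ref{fac:alg} supplies the subsequence. Fact~\ref{fac:avg} and the continuity of $\nabla h$ and $\mathrm D\frakS$ give \eqref{eq:critical} at its cluster points.
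\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:example}]
The function $b(\theta):=12+\frac1{12}\sin12\theta$ satisfies $b+b''>0$. Hence $\varphi+12r$ is convex, and $\varphi\in\cC_2-\cC_2$. In the polar frame,
\[
\nabla\varphi=(2,0)+\tfrac1{12}\sin(12\theta)\,e_r+\cos(12\theta)\,e_\theta .
\]
Thus $\partial_1\varphi\ge1$ away from the origin, and $0\notin\dC\varphi(0)$.

Let $P:=A^T\partial f(0)$ and $Q:=A^T\partial g(0)$. Taking directional derivatives at zero gives $\sigma_P-\sigma_Q=\varphi$. Fix a unit vector $u$ and a unit vector $u^\perp$ orthogonal to it, and consider the line $s\mapsto u^\perp+su$. Along this line, the slope of $\sigma_Q$ increases in total by $\sigma_Q(u)+\sigma_Q(-u)$. Since $\sigma_Q+\varphi$ is convex, this increase is at least the total decrease of the slope of $\varphi$.

The part $|s|\le\sqrt3$ of the line subtends the angle $2\pi/3$. It therefore contains at least eight consecutive points with $\sin12\theta=0$. On this part, $\ip u{e_\theta}$ has constant sign and modulus at least $1/2$. At these points the slope of $\varphi$ lies alternately above and below $2u_1$, by at least $1/2$. So it drops by at least $1$ on at least three disjoint intervals. Consequently,
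\begin{align*}
\sigma_P(u)+\sigma_Q(-u)&=\varphi(u)+\sigma_Q(u)+\sigma_Q(-u)\\
&\ge-\tfrac{25}{12}+3>0 .
\end{align*}
Since $u$ is arbitrary, $0\in P-Q$. As $A$ is invertible, there is $v\in\partial f(0)\cap\partial g(0)$. Then $\nabla\mor{f}{\mu}(\mu v)=v=\nabla\mor{g}{\mu}(\mu v)$, so $\mu A^{-1}v$ is a critical point of the surrogate for every $\mu>0$.
\end{proof}

\end{document}
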